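\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\grad}{\operatorname{grad}}

\begin{document}
\title{{\Large\textbf{On the complexity of stationary points of nonnegative matrix factorization}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that the stationary points sought by algorithms for nonnegative matrix factorization (NMF) are hard to compute to high precision. We prove that finding a stationary point no worse than a given initial point is PLS-complete for every fixed number of factors $K\ge2$. For $K=2$, finding any stationary point whose product has rank two, saddle points included, is CLS-hard.
\end{abstract}

\section{Introduction}
Given a data matrix $A\in\R_+^{M\times N}$ and a number of factors $K$, NMF looks for an approximation
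\begin{equation}
A\approx BC=\sum_{k=1}^K b_kc_k^T,
\end{equation}
where $B\in\R_+^{M\times K}$ has columns $b_k$ and $C\in\R_+^{K\times N}$ has rows $c_k^T$. It is widely used for feature extraction, topic modeling and clustering \cite{Lee,Gillis}.

Finding the best approximation is NP-hard \cite{Vavasis}, even for $K=2$ \cite{Vandaele}. The theory of practical algorithms therefore has a more modest target. Alternating nonnegative least squares and projected gradient methods start from an initial point and decrease the error, and their guarantee is that limit points are stationary, that is, satisfy the Karush-Kuhn-Tucker (KKT) conditions \cite{Grippo,Lin,Kim}.

However, to our knowledge it has remained open whether this target can be reached in polynomial time. Simple descent reaches tolerance $\eps$ in a number of steps polynomial in $1/\eps$. A dependence on $\log(1/\eps)$ is possible if one factor is fixed, since the problem is then convex. It is also possible if nonnegativity is dropped, since the singular value decomposition then supplies stationary points \cite{Baldi}. General quadratic programs have hard KKT points \cite{FGHS2}, but their coefficients are arbitrary, while NMF offers only a nonnegative data matrix inside a fixed objective.

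This work answers the question negatively, in terms of the class PLS of local search problems \cite{JPY} and its subclass $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{DP,FGHS1}. Meeting the guarantee of a descent method is PLS-complete for every fixed $K\ge2$, and takes polynomial time for $K=1$. Moreover, there are positive matrices for which \emph{every} stationary point with $K=2$ and a product of rank two solves a given CLS instance. These results are Theorems~\ref{main} and~\ref{rank}.

\section{Complexity of NMF stationary points}
We consider the standard objective
\begin{equation}
J(B,C)=\tfrac12\|A-BC\|_F^2,\qquad B\ge0,\ C\ge0.
\end{equation}
With $R=BC-A$, a nonnegative pair is \emph{stationary} if $Rc_k\ge0$, $R^Tb_k\ge0$ and $b_k^TRc_k=0$ for all $k$. For $0<\eps\le1$, it is \emph{$\eps$-stationary} if for all $k$
\begin{equation}\label{stat}
\begin{gathered}
\|b_k\|_1Rc_k\ge-\eps,\qquad \|c_k\|_1R^Tb_k\ge-\eps,\\
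|b_k^TRc_k|\le\eps.
\end{gathered}
\end{equation}
Inequalities are entrywise. This test is invariant under $(b_k,c_k)\mapsto(tb_k,c_k/t)$, so it cannot be passed by rescaling. For bounded factors it is implied by the usual projected gradient test, after a polynomial change of tolerance.

The zero pair is stationary, and so is a best rank one approximation padded with zeros. There are two natural ways to exclude such answers. All inputs below are rational and written in binary.

\emph{Descent-NMF.} Given $A$, $\eps$ and an initial pair $(B^0,C^0)$, find an $\eps$-stationary pair with $J(B,C)\le J(B^0,C^0)$.

\emph{Nontrivial-NMF} ($K=2$). Given $\eps$ and $A$ of rank at least two, find a nonnegative pair within distance $\eps$ of some stationary pair with $\operatorname{rank}(BC)=2$ and $\|c_1\|=\|c_2\|=1$.

The second problem always has a solution, because a global minimizer has a product $Y$ of rank two. Otherwise a spare factor could correct any entry with $Y_{ij}<A_{ij}$. Hence $Y\ge A$, and $\langle Y-A,Y\rangle=0$ would give $Y=A$.

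We write $t_+=\max(t,0)$, $\|\cdot\|$ for the Euclidean norm, $\sigma_2$ for the second singular value, $\one$ for the all-ones vector, and $e_j$ for a coordinate vector. Our constructions choose small parameters one after another. The symbol $O^*(t)$ denotes a quantity of norm at most $2^{\operatorname{poly}(L)}t$, where $L$ is the size of the data fixed before the current parameter. So a sufficiently small parameter always has polynomially many bits.

A \emph{spline} is a function
\begin{equation}
f(x)=q(x)+\sum_a\alpha_a\,(\ell_a(x))_+^2
\end{equation}
with rational data, where $q$ is quadratic, the $\ell_a$ are affine, and the $\alpha_a$ have any sign. Its gradient is Lipschitz. A point $x\in[0,1]^n$ is an \emph{$\eps$-KKT point} of $f$ if $\partial_if(x)\le\eps$ whenever $x_i>0$, and $\partial_if(x)\ge-\eps$ whenever $x_i<1$.

The proof passes through four settings: (1) splines under box constraints, (2) a quadratic form plus positive bumps, with no constraint, (3) a Rayleigh quotient plus positive bumps on a sphere, and (4) NMF itself. In the last setting the Rayleigh quotient comes from $A^TA$, and each bump comes from a row of $A$ whose nonnegativity constraint becomes active.

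\subsection{Box constraints}
We use two published results.
\begin{itemize}
\item[(H1)] Computing an exact KKT point of a rational quadratic polynomial on $[0,1]^n$ is CLS-complete \cite{FGHS2}.
\item[(H2)] In an integer-weighted graph of maximum degree five, computing a cut that no single vertex flip increases is PLS-complete \cite{ET}.
\end{itemize}
In (H1) an $\eps_0$-KKT point suffices, for some $\eps_0$ of polynomial bit length. Indeed, fix the pattern of coordinates at $0$, at $1$, and in between. Minimizing the tolerance for this pattern is a linear program, whose value is zero or at least $2^{-\operatorname{poly}(L)}$.

The next theorem shows that a bound on the objective value makes KKT points of splines PLS-hard.

\begin{theorem}\label{box}
Given a spline $f$, it is PLS-hard to find a $\frac14$-KKT point $x\in[0,1]^n$ with $f(x)\le f(0)+1$.
\end{theorem}
\begin{IEEEproof}
For an instance of (H2) with edge weights $w_{ij}$, let
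\[
V(x)=\sum_ix_i-2\sum_{ij\in E}w_{ij}(x_i+x_j-2x_ix_j).
\]
At Boolean points every $\partial_iV$ is an odd integer. Call a flip \emph{improving} if it lowers $V$. A Boolean point with no improving flip solves the instance.

Call an edge of the cube in direction $i$ \emph{closed} if some flip $j<i$ is improving at the endpoint with larger $V$. For fixed $i,j$ this depends on at most $11$ coordinates, none of them $x_i$. So being closed is a disjunction of $O(n)$ conjunctions, each with at most $11$ literals. To a conjunction associate
\[
\ell(x)=2-3\sum_h|x_h-\text{required value of }x_h|.
\]
This is affine on the cube. At Boolean points it equals $2$ if the conjunction holds, and is at most $-1$ otherwise.

We need two barriers. The first is
\[
\beta(t,r)=r_+^2-(r-t)_+^2-(r+t-1)_+^2+(r-1)_+^2 .
\]
It is invariant under $t\mapsto1-t$. For $0\le t\le\frac12$,
\[
\beta(0,r)=0,\qquad \partial_t\beta\ge0,\qquad |\partial_r\beta|\le2t.
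\]
Also $\beta=0$ for $r\le0$, and $\beta=2t(1-t)$ for $r\ge1$. The second is $\psi(s,t)=\varphi(s-t)-\varphi(s+t)$, where
\[
\varphi(u)=-u^2+2(u-\tfrac12)_+^2+2(-u-\tfrac12)_+^2-2(u-\tfrac32)_+^2 .
\]
On $[-1,1]$ we have $\varphi(-u)=\varphi(u)$ and $\varphi(1-u)=-\frac12-\varphi(u)$. Thus on $[0,1]^2$ the function $\psi$ is symmetric and invariant under $s\mapsto1-s$. For $0\le s,t\le\frac12$,
\begin{gather*}
\psi=4st-2(s+t-\tfrac12)_+^2\ge2st,\\
\partial_t\psi=4\min(s,\tfrac12-t).
\end{gather*}
Define
\[
P(x)=\sum_{i<j}\psi(x_i,x_j)+\sum_i\sum_{\ell\text{ of direction }i}\beta(x_i,\ell(x)).
\]
Let $U\ge40$ be an integer that bounds $|V|$, $|\partial_iV|$ and $\sum_j|\partial_i\partial_jV|$ on the cube, and is at least six times the number of conjunctions. Put
\[
\delta_1=\frac1{2U},\quad \delta_2=\frac{\delta_1}{U},\quad f=V+8U^5P.
\]

Let $x$ be as in the statement. Since $P(0)=0$, we have $P(x)<2\delta_2^2$. Let $\bar x$ be a nearest Boolean point, and use the coordinates $y_i=|x_i-\bar x_i|\le\frac12$. The KKT conditions give $\partial f/\partial y_i\ge-\frac14$, and they force $y_i=0$ when $\partial f/\partial y_i>\frac14$. Let $y_a$ be the largest coordinate. The lower bound on $\psi$ gives $y_j<\delta_2$ for $j\ne a$. Let $n_i$ count the conjunctions of direction $i$ that hold at $\bar x$. If all variables of some $\ell$ have $y_h\le\delta_1$, then $\ell(x)>1$ or $\ell(x)<0$, according to whether its conjunction holds at $\bar x$.

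Suppose $y_a>\delta_1$. The terms of direction $a$ have $\partial_r\beta=0$. So for $j\ne a$,
\[
\partial P/\partial y_j\ge4\delta_1-U\delta_2=3\delta_1,
\]
which forces $y_j=0$. Then $x$ is inside an edge of the cube, along which $P=2n_ay_a(1-y_a)$. As $P(x)<\delta_1$, we get $n_a=0$. Hence $|\partial_af|=|\partial_aV|\ge1$, a contradiction.

Thus all $y_i\le\delta_1$, and near $x$
\[
P=4\sum_{i<j}y_iy_j+2\sum_in_iy_i(1-y_i).
\]
Each $\partial V/\partial y_i$ is within $\frac12$ of its value at $\bar x$. Therefore $y_i=0$ whenever flip $i$ is not improving at $\bar x$ or its edge is closed. Suppose that $\bar x$ has an improving flip, and let $o$ be the first. Its edge is not closed, while those of all other improving flips are. So $n_o=0$ and $y_j=0$ for $j\ne o$, giving $\partial f/\partial y_o\le-\frac12$. This contradiction shows that $\bar x$ solves the instance.
\end{IEEEproof}

\subsection{No constraint}
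A nondegenerate quadratic form has one critical point. The following theorem replaces that point, whatever its index, by critical points that all solve a box problem. Only positive bumps of compact support are added.

\begin{theorem}\label{free}
Let $f$ be a spline in $n$ variables and let $0<\eps_0\le1$. Let $p\ge2n-1$, and on $\R^p$ put
\[
H(u)=\sum_lh_lu_l^2,\qquad \Omega(u)=\|u\|^2+(v^Tu)^2,
\]
with rational data, $1\le|h_l|\le p$ and $\|v\|\le1$. In polynomial time one can compute $\omega>0$, a set $I$ of $n$ coordinates, weights $w_i>0$ and affine functions $\ell_i$ such that
\begin{equation}\label{Psi}
\Psi(u)=H(u)+\sum_iw_i\,(\ell_i(u)-\Omega(u))_+^2
\end{equation}
has the following properties. Here $x(u)$ is the projection of $u_I$ onto $[0,1]^n$.
\begin{itemize}
\item[(a)] If $\|\nabla\Psi(u)\|\le\omega^2$, then $x(u)$ is an $\eps_0$-KKT point of $f$.
\item[(b)] If all $h_l>0$, there is a constant $\Psi_0$ such that
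\[
|\Psi(u)-\Psi_0-\omega f(x(u))|\le\omega/8
\]
for all $u$ as in (a), and for all $u$ that vanish outside $I$ and have $u_I\in[0,1]^n$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Choose $I$ so that the $h_l$, $l\in I$, have a common sign $\varsigma$. Normalize the affine functions in $f$ to have coefficients in $[-1,1]$. Let $F\ge1$ bound the remaining coefficients of $f$, the Lipschitz constant of $\nabla f$ on $\R^n$, and $\|\nabla f\|$ on the cube. Put $\omega=\eps_0/(40F^2)$ and
\begin{gather*}
\Psi^*(u)=\varsigma\big(\omega f(u_I)+D(u_I)\big)+\sum_{l\notin I}h_lu_l^2,\\
D(u_I)=\sum_{l\in I}\big((u_l-1)_+^2+(-u_l)_+^2\big).
\end{gather*}
We will pass from $\Psi^*$ near the origin to $H$ far away without creating critical points.

First, $T=\Psi^*-H$ can be written as
\begin{equation}\label{rep}
T=\sum_a\alpha_a(\tilde\ell_a)_+^2-2\gamma\Omega+\text{const},\qquad\alpha_a,\gamma>0.
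\end{equation}
To see this, remove negative terms by $-(\ell)_+^2=(-\ell)_+^2-\ell^2$. In the quadratic part, express cross terms through $(u_l\pm u_j)^2$ and linear terms through $(u_l\pm1)^2$, with positive coefficients. Adding $2\gamma\Omega$ for large $\gamma$ makes the remaining coefficient of each $u_l^2$ positive. Finally use $\ell^2=(\ell)_+^2+(-\ell)_+^2$. The number of terms and the \emph{magnitudes} of the coefficients in (\ref{rep}) are polynomially bounded, because $\omega F\le1$.

For $\rho\ge1$ define
\[
T_\rho=\sum_a\alpha_a(\tilde\ell_a-\Omega/\rho)_+^2+\gamma(\rho-\Omega/\rho)_+^2,
\]
and write $\nu=1+\|u\|$. We have $\|u\|^2\le\Omega\le2\|u\|^2$ and $\|\nabla\Omega\|\le4\|u\|$. Differentiating term by term gives a polynomially bounded integer $Q$ such that
\begin{equation}\label{cut}
\begin{gathered}
\nabla T_\rho=0\ \text{ if }\nu\ge Q\rho,\qquad \|\nabla T_\rho\|\le Q\nu,\\
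\|\nabla T_\rho-\nabla T\|\le Q\nu^2/\rho.
\end{gathered}
\end{equation}
Set $\varrho=25n^2Q/\omega^2$, $\rho_t=\varrho^{2t}$ and
\[
\Psi=H+\frac1{3Q}\sum_{t=1}^{3Q}T_{\rho_t}.
\]
This has the form (\ref{Psi}) and polynomial bit length.

Fix $u$. Scales with $\rho_t\le\nu/\varrho$ do not contribute to $\nabla\Psi$. At most one scale lies strictly between $\nu/\varrho$ and $\varrho\nu$. If $\alpha\in[0,1]$ is the fraction of scales with $\rho_t\ge\varrho\nu$, then (\ref{cut}) gives
\[
\|\nabla\Psi-(1-\alpha)\nabla H-\alpha\nabla\Psi^*\|\le\frac{Q\nu}{\varrho}+\frac\nu3\le\frac{2\nu}3 .
\]
By the choice of $\varsigma$, the vector $(1-\alpha)\nabla H+\alpha\nabla\Psi^*$ equals $2\Delta u$ plus the vector $\alpha\varsigma(\omega\nabla f(u_I)-2x(u))$ on $I$, where $\Delta$ is diagonal and $|\Delta_{ll}|\ge1$. The latter vector has norm at most $\nu/3+2\sqrt n$. Hence
\[
\|\nabla\Psi(u)\|\ge\|u\|-2\sqrt n-1,
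\]
and all points in (a) and (b) lie in the ball $\nu\le5n$. On this ball every scale has $\rho_t\ge\varrho\nu$, so $\|\nabla\Psi-\nabla\Psi^*\|\le\omega^2/(5n)$. In particular $\Psi-\Psi^*$ stays within $\omega^2$ of its value $\Psi_0$ at the origin.

For $u$ as in (a), put $x=x(u)$ and $e=u_I-x$. Then $\|\nabla\Psi^*(u)\|\le2\omega^2$, so $\|\omega\nabla f(u_I)+2e\|\le2\omega^2$. Since $\|\nabla f(u_I)\|\le F(1+\|e\|)$, we get $\|e\|\le\omega F$ and
\[
\|\nabla f(x)+2e/\omega\|\le3\omega F^2\le\eps_0.
\]
Now $e_i\ge0$ if $x_i>0$, and $e_i\le0$ if $x_i<1$. This proves (a).

If all $h_l>0$, the same estimates give $|f(u_I)-f(x)|\le2\omega F^2$, $D\le\omega^2F^2$ and $\sum_{l\notin I}h_lu_l^2\le\omega^4$. For the other points in (b), these three quantities vanish. The total error is at most $5\omega^2F^2\le\omega/8$.
\end{IEEEproof}

\subsection{Sphere constraint}
Let $\mathbb S=\{z\in\R^N:\one^Tz=0,\ \|z\|=1\}$. Given a symmetric matrix $W$, vectors $g_i\perp\one$, indices $k(i)$ and weights $\hat w_i>0$, define
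\begin{gather}
\chi_i(z)=\big(-1-(g_i^Tz)z_{k(i)}\big)_+,\quad
\kappa_i(z)=\frac1{1/N+z_{k(i)}^2},\nonumber\\
\Phi(z)=-z^TWz+\sum_i\hat w_i\,\kappa_i(z)\,\chi_i(z)^2.\label{Phi}
\end{gather}
We write $\grad\Phi$ for the gradient along $\mathbb S$. The next theorem places one function from Theorem~\ref{free} at each eigenvector of $W$ in $\mathbb S$.

\begin{theorem}\label{sphere}
Given a spline $f$, $0<\eps_0\le1$ and $x^0\in[0,1]^n$, one can compute in polynomial time rational data for (\ref{Phi}) with $N\ge4$, $W\succeq0$ and $W\one=0$, a number $\tau>0$, and a rational vector along some $z^0\in\mathbb S$, such that:
\begin{itemize}
\item[(a)] $\one+g_i>0$. For all $z\in\mathbb S$ we have $\chi_i(z)\le1/(16N)$, and $1+(g_i^Tz)z_j\ge\frac14$ for $j\ne k(i)$.
\item[(b)] If $\|\grad\Phi(z)\|\le\tau^2$, then an $\eps_0$-KKT point $x$ of $f$ is computable in polynomial time from any nonzero multiple of $z$. If also $\Phi(z)\le\Phi(z^0)+\tau^3$, then $f(x)\le f(x^0)+1$.
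\end{itemize}
\end{theorem}
\begin{IEEEproof}
Let $s=n+1$, $N=s^2$ and $d=N-1$. The vectors
\[
\zeta_k=\frac{\one/s+e_N}{s+1}-e_k,\qquad k=1,\dots,d,
\]
form a rational orthonormal basis of $\one^\perp$. Put $W=\sum_kk\,\zeta_k\zeta_k^T$, $\bar e_k=e_k-\one/N$ and $m=1-1/(s(s+1))\ge\frac56$. Then
\[
-\bar e_k=m(\zeta_k+v_k)
\]
with $v_k\in Z_k=\operatorname{span}\{\zeta_l:l\ne k\}$. Here $v_k\ne0$, since $\bar e_k^T\zeta_l\ne0$ for $l\ne k$. Also $1+\|v_k\|^2\le m^{-2}\le1.44$.

For each $k$, apply Theorem~\ref{free} on $Z_k$, in the basis $(\zeta_l)$, with $h_l=k-l$ and $v=v_k$. Call the result $\Psi_k$. For each of its terms, with weight $w_i$ and $\ell_i(u)=\ell_{i0}+\ell_{i1}^Tu$, set $k(i)=k$ and
\[
g_i=\frac{\zeta_k-v_k+\tau^2\ell_{i0}\zeta_k+\tau\ell_{i1}}m,\quad
\hat w_i=\frac{1/N+m^2}{\tau^2}\,w_i .
\]
The parameter $\tau$ will be sufficiently small.

Up to $O^*(\tau)$, the vector $g_i$ equals
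\[
g=(\zeta_k-v_k)/m=(2m\zeta_k+\bar e_k)/m^2.
\]
Its $k$-th entry is $g^T\bar e_k=-1+\|v_k\|^2>-1$. Its other entries are positive, because $2m/(s(s+1))>1/N$. Thus $\one+g_i>0$. For $j\ne k$ and $z\in\mathbb S$, the largest eigenvalue of the symmetric part of $-g\bar e_j^T$ gives
\[
-(g^Tz)z_j\le\frac{\|g\|\|\bar e_j\|-g^T\bar e_j}2\le\frac{1+\|v_k\|^2}2\le0.72.
\]
This proves the last claim of (a).

If $z\perp\zeta_k$, then $-(g_i^Tz)z_k\le O^*(\tau)$ and $\chi_i(z)=0$. Every other $z\in\mathbb S$ has the form
\begin{equation}\label{chart}
z=\pm\frac{\zeta_k+\tau u}{\sqrt{1+\tau^2\|u\|^2}},\qquad u\in Z_k,
\end{equation}
and substitution gives
\begin{equation}\label{chi}
\chi_i(z)=\tau^2\,\frac{\big(\ell_i(u)(1+\tau v_k^Tu)-\Omega(u)\big)_+}{1+\tau^2\|u\|^2}.
\end{equation}
If this is positive, then $\|u\|^2\le O^*(1)(1+\|u\|)(1+\tau\|u\|)$, which forces $u=O^*(1)$. Hence $\chi_i=O^*(\tau^2)$, completing (a). Moreover, $\chi_i$ vanishes outside distance $O^*(\tau)$ of $\pm\zeta_k$.

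For $u=O^*(1)$, the terms with $k(i)\ne k$ therefore vanish near the point (\ref{chart}). By (\ref{chi}), and because $t_+^2$ has a Lipschitz derivative,
\begin{equation}\label{limit}
\tau^{-2}(\Phi(z)+k)=\Psi_k(u)+O^*(\tau).
\end{equation}
The same estimate holds for the gradients in $u$.

Now let $\|\grad\Phi(z)\|\le\tau^2$. If all $\chi_i(z)=0$, then $\|Wz-(z^TWz)z\|\le\tau^2/2$. The eigenvalues of $W$ are one apart, so for some $k$ the component of $z$ in $Z_k$ has norm at most $\tau^2$. Thus, whether or not some $\chi_i(z)$ is positive, $z$ has the form (\ref{chart}) with $u=O^*(1)$. The index $k$ maximizes $|\zeta_k^Tz|$, and $u_l=\zeta_l^Tz/(\tau\zeta_k^Tz)$. Both can be read from any nonzero multiple of $z$. The map $u\mapsto z$ has derivative of norm at most $\tau$, so (\ref{limit}) gives $\|\nabla\Psi_k(u)\|=O^*(\tau)\le\omega^2$. By Theorem~\ref{free}(a), $x=x(u)$ is an $\eps_0$-KKT point.

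For $k=d$ all $h_l$ are positive. Let $u^0$ equal $x^0$ on $I$ and zero elsewhere, and define $z^0$ by (\ref{chart}) with $k=d$. If $\Phi(z)\le\Phi(z^0)+\tau^3$, then (\ref{limit}) forces $k=d$ and $\Psi_d(u)\le\Psi_d(u^0)+O^*(\tau)$. Theorem~\ref{free}(b) gives $f(x)\le f(x^0)+\frac14+O^*(\tau)$, proving (b).
\end{IEEEproof}

\subsection{Nonnegativity constraints on both $B$ and $C$}
We now realize $\Phi$ inside NMF with two factors. The following theorem covers every stationary point whose product has rank two.

\begin{theorem}\label{nmf}
Let $K=2$. Given a spline $f$, $0<\eps_0\le1$ and $x^0\in[0,1]^n$, one can compute in polynomial time a matrix $A>0$ of rank at least four, a pair $(B^0,C^0)$, and numbers $\delta_0,\xi>0$ such that:
\begin{itemize}
\item[(a)] From any $\delta>0$ one can compute $\eps(\delta)>0$ in polynomial time with this property. Every $\eps(\delta)$-stationary pair with $\sigma_2(BC)\ge\delta$ has $\sigma_2(BC)\ge\frac1{40}$, and yields in polynomial time an $\eps_0$-KKT point $x$ of $f$.
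\item[(b)] If $J(B,C)\le J(B^0,C^0)+\xi$, then $\sigma_2(BC)\ge\delta_0$. If the pair is also $\eps(\delta_0)$-stationary, then $f(x)\le f(x^0)+1$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Take the data of Theorem~\ref{sphere}. A positive rational $a/b=ab/b^2$ is a sum of polynomially many rational squares, by the binary expansion of $ab$. Splitting terms of $\Phi$, we may assume that each $\hat w_i$ is a square. Let $\eta$ be a sufficiently small rational square, and put $\theta=\frac1{20}$ and $S=\one\one^T+\theta I$.

The matrix $A$ has two kinds of rows. The \emph{light} rows are
\[
a_i=\lambda_i(\one+g_i),\qquad\lambda_i=\sqrt{\eta\hat w_i}.
\]
The \emph{plain} rows are chosen so that
\begin{equation}\label{gram}
G:=A^TA=S^2+\eta W.
\end{equation}
To find them, write $S^2+\eta W-\sum_{\rm light}a_ia_i^T=S(I+\Delta)S$, where $\Delta=O^*(\eta)$ is rational and symmetric. With $t_{jl}=2e_j+\operatorname{sign}(\Delta_{jl})e_l$,
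\[
I+\Delta=\sum_{j<l}\tfrac12|\Delta_{jl}|\,t_{jl}t_{jl}^T+\sum_j(1+O^*(\eta))e_je_j^T .
\]
Split the nonzero coefficients into squares, and take the corresponding multiples of $St_{jl}$ and $Se_j$ as rows. Each plain row $a_i$ then has a scale $\lambda_i>0$ with $\|a_i/\lambda_i-\one\|\le3\theta$, and $\sum_{\rm plain}\lambda_i^2\ge1$. The matrix $A$ is positive, has rank $N$, and has $\|A\|_F\le2N$.

Let $(B,C)$ be $\eps$-stationary with $\sigma_2(BC)\ge\delta$. Let $\mathcal L$ be the row space of $C$, let $\Pi$ be the orthogonal projector onto it, and put $\mathcal K=\mathcal L\cap\R_+^N$. This planar cone has two unit generators $r_1,r_2$, which we take as the rows of $\hat C$. Let $y_i$ be the projection of $a_i$ onto $\mathcal K$, and let $Y=\hat B\hat C$ have rows $y_i$. Put
\[
\Gamma=\hat B^T(Y-A),
\]
with rows $\gamma_1,\gamma_2$. Optimality of the projections gives $\gamma_t^Tr_t=0$. Since $r_1^Tr_2\ge0$, we also have $0\le\hat B_{it}\le\|y_i\|\le\|a_i\|$.

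\emph{Step 1: widening the cone.} We show that $\eps=\eps(\delta)$ can be chosen so that
\begin{equation}\label{normal}
\|Y-BC\|_F\le\eta^2,\qquad\Gamma\ge-\eta^2.
\end{equation}
In this step only, $O^*$ may depend on $A$ and $\delta$. We use the fact that if $y$ is the projection of $a$ onto a closed convex set containing $y'$, then
\begin{equation}\label{proj}
\|y-y'\|^2\le(y'-a)^T(y'-y).
\end{equation}

Scale so that $\|c_k\|=1$. By (\ref{stat}), $\langle R,BC\rangle\le2\eps$, so $\|b_k\|\le\|BC\|_F\le\|A\|_F+2$. Hence $1/\sigma_2(B)$ and $1/\sigma_2(C)$ are $O^*(1)$. It follows that $RC^T\ge-O^*(\eps)$ and $B^TR\ge-O^*(\eps)$. Let $Y'=B'C$ have as rows the projections $y_i'$ of the $a_i$ onto $\operatorname{cone}(c_1,c_2)$. By (\ref{proj}),
\[
\|Y'-BC\|_F^2\le\langle R,BC-B'C\rangle\le O^*(\eps).
\]
So $B'-B=O^*(\sqrt\eps)$, and $\Gamma'=B'^T(Y'-A)\ge-O^*(\sqrt\eps)$.

Label the generators so that the angular order is $r_1,c_1,c_2,r_2$, and put $d_i=\Pi(y_i'-a_i)$. No $y_i'$ is zero, because $A>0$. If $y_i'$ lies strictly between the rays of $c_1$ and $c_2$, then $d_i=0$. If it lies on the ray of $c_1$, then $d_i\perp c_1$ and $d_i^Tc_2\ge0$, so $d_i^Tr_1\le0\le d_i^Tr_2$. In that case $B'_{i1}=a_i^Tc_1$ is at least the smallest entry of $A$. All terms of
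\[
\sum_iB'_{i1}\,d_i^Tr_1=(\Gamma'r_1)_1\ge-O^*(\sqrt\eps)
\]
are nonpositive, so each is $O^*(\sqrt\eps)$. The ray of $c_2$ is symmetric. Thus $d_i^Tr_t\ge-O^*(\sqrt\eps)$ for all $i,t$, and (\ref{proj}) gives
\[
\|y_i-y_i'\|^2\le-d_i^Ty_i\le O^*(\sqrt\eps).
\]
Finally, $C=U\hat C$ with $0\le U\le1$, so $1/\sigma_2(\hat C)=O^*(1)$. Hence $\hat B=B'U+O^*(\eps^{1/4})$ and $\Gamma=U^T\Gamma'+O^*(\eps^{1/4})$. This proves (\ref{normal}). From now on, $O^*$ is independent of $\eta$, $\delta$ and $\eps$.

\emph{Step 2: plain rows have no active constraint.} Let $\bar y$ be the projection of $\one$ onto $\mathcal K$. Projection is nonexpansive, so $\|y_i/\lambda_i-\bar y\|\le3\theta$ for plain rows. By (\ref{normal}),
\[
\gamma_1+\gamma_2=\sum_i(\hat B_{i1}+\hat B_{i2})(y_i-a_i)\ge-2\eta^2 .
\]
Light rows contribute $O^*(\eta)$ to this sum. For a plain row, $(y_i-a_i)/\lambda_i$ is within $6\theta$ of $\bar y-\one$, and
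\[
\hat B_{i1}+\hat B_{i2}\ge\|y_i\|\ge a_i^Tr_1\ge\lambda_i/2 .
\]
The weights $\lambda_i(\hat B_{i1}+\hat B_{i2})$ of the plain rows thus sum to at least $\frac12$. Dividing by this sum gives
\[
\bar y\ge1-6\theta-O^*(\eta)\ge\tfrac23.
\]
So $\bar y$ and all plain $y_i$ are strictly positive, and lie in the relative interior of $\mathcal K$. Therefore $\bar y=\Pi\one$, and $E=Y-A\Pi$ vanishes on plain rows.

\emph{Step 3: the plane almost contains $\one$.} We have $\Gamma\bar y=\hat B^TE\bar y=O^*(\eta)$. Together with $\Gamma\ge-\eta^2$ and $\bar y\ge\frac23$, this gives $\Gamma=O^*(\eta)$. Multiply $\hat C^T\Gamma=Y^T(Y-A)$ on the right by $I-\Pi$ and transpose. The result is
\begin{equation}\label{key}
(I-\Pi)\big(G\Pi+A^TE+\Gamma^T\hat C\big)=0 .
\end{equation}
Since $A^TE=O^*(\eta)$ and $S^2=(N+2\theta)\one\one^T+\theta^2I$, we obtain $(\one-\bar y)\bar y^T=O^*(\eta)$. Hence $\bar y=\one+O^*(\eta)$.

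Let $z$ be a unit vector along $(\one^Tc_2)c_1-(\one^Tc_1)c_2$. Then $z\in\mathcal L\cap\mathbb S$ and $z\perp\bar y$, so
\begin{equation}\label{Pi}
\Pi=\one\one^T/N+zz^T+O^*(\eta).
\end{equation}

\emph{Step 4: the multipliers.} Consider a light row, and write $k=k(i)$. By (\ref{Pi}), $\Pi a_i/\lambda_i=\one+(g_i^Tz)z+O^*(\eta)$. The projection of $a_i$ onto the half-plane $\{y\in\mathcal L:e_k^Ty\ge0\}$ is $\Pi a_i+\mu_i\Pi e_k$, where
\begin{equation}\label{mu}
\mu_i=\frac{(-e_k^T\Pi a_i)_+}{\Pi_{kk}}=\lambda_i\big(\kappa_i\chi_i+O^*(\eta)\big).
\end{equation}
By Theorem~\ref{sphere}(a), its coordinates other than the $k$-th are at least $\lambda_i/8$. So it lies in $\mathcal K$, and
\begin{equation}\label{yi}
y_i=\Pi a_i+\mu_i\Pi e_{k(i)}.
\end{equation}

Put $\tilde\gamma_t=\sum_{\rm light}\hat B_{it}\mu_ie_{k(i)}$. By (\ref{yi}), $\Pi\gamma_t=\Pi\tilde\gamma_t$, so $(\gamma_t-\tilde\gamma_t)^T\bar y=0$. We claim that
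\begin{equation}\label{gam}
\gamma_t=\tilde\gamma_t+O^*(\eta^2).
\end{equation}
If $\tilde\gamma_t=0$, this follows from $\gamma_t\ge-\eta^2$ and $\bar y\ge\frac23$. Otherwise take a row with $\hat B_{it}\mu_i>0$. Its $y_i$ has a zero coordinate, so it is on the boundary of $\mathcal K$ and is a multiple of $r_t$. Thus $r_t$ has exactly one zero coordinate $k$, and its other coordinates have reciprocals $O^*(1)$. All such rows have $k(i)=k$, so $\tilde\gamma_t$ is a multiple of $e_k$. From $\gamma_t^Tr_t=0$ and $\gamma_t\ge-\eta^2$, the other coordinates of $\gamma_t$ are $O^*(\eta^2)$. The equation $(\gamma_t-\tilde\gamma_t)^T\bar y=0$ then controls coordinate $k$. This proves (\ref{gam}).

Apply (\ref{key}) to $z$. Using $Gz=\theta^2z+\eta Wz$, (\ref{yi}) and (\ref{gam}), we find that $I-\Pi$ maps
\[
\eta Wz+\sum_{\rm light}\mu_i\big(z_{k(i)}a_i+(y_i^Tz)e_{k(i)}\big)
\]
to $O^*(\eta^2)$. Divide by $\eta$ and substitute (\ref{Pi})--(\ref{yi}). The component orthogonal to $\one$ and $z$ of
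\[
Wz+\sum_i\hat w_i\kappa_i\chi_i\big(z_{k(i)}g_i+(g_i^Tz+\kappa_i\chi_iz_{k(i)})e_{k(i)}\big)
\]
is then $O^*(\eta)$. By (\ref{Phi}), the displayed vector is $-\frac12\nabla\Phi(z)$. Hence $\|\grad\Phi(z)\|\le\tau^2$ for small $\eta$, and Theorem~\ref{sphere}(b) supplies $x$. Also $\sigma_2(A\Pi)\ge\theta$ by (\ref{gram}), and $BC-A\Pi=O^*(\sqrt\eta)$. So $\sigma_2(BC)\ge\theta/2$, which proves (a).

\emph{Step 5: objective values.} Put $J_*=\tr G-N(N+2\theta)-2\theta^2$. By (\ref{yi}),
\[
\|A-Y\|_F^2=\tr G-\tr(\Pi G)+\sum_{\rm light}\mu_i^2\,\Pi_{k(i)k(i)} .
\]
We have $\|\Pi\one\|^2=N-\|\one-\bar y\|^2=N+O^*(\eta^2)$. Together with (\ref{normal}), (\ref{Pi}) and (\ref{mu}), this gives
\begin{equation}\label{value}
2J(B,C)=J_*+\eta\Phi(z)+O^*(\eta^2).
\end{equation}

Let the rows of $C^0$ be rational generators of $\operatorname{span}(\one,z^0)\cap\R_+^N$. Let $B^0$ hold the coefficients of the projections of the $a_i$ onto this cone, which are rational. The cone contains $\one$, so plain rows have strictly positive projections. Equations (\ref{Pi})--(\ref{yi}) hold for this plane with no error terms. Thus $2J(B^0,C^0)=J_*+\eta\Phi(z^0)$.

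Take $\xi=\eta^2$. Any pair with $J(B,C)\le J(B^0,C^0)+\xi$ has $\|A-BC\|_F^2\le J_*+\theta^2/2$. The largest eigenvalue of $G$ is $(N+\theta)^2$, so every matrix of rank at most one has squared error at least $J_*+\theta^2$. By the triangle inequality,
\[
\sigma_2(BC)\ge\sqrt{J_*+\theta^2}-\sqrt{J_*+\theta^2/2}\ge\frac{\theta^2}{8N}=:\delta_0 .
\]
If the pair is also $\eps(\delta_0)$-stationary, (\ref{value}) gives $\Phi(z)\le\Phi(z^0)+O^*(\eta)\le\Phi(z^0)+\tau^3$. Theorem~\ref{sphere}(b) completes the proof.
\end{IEEEproof}

\begin{theorem}\label{main}
For $K=2$, Nontrivial-NMF is CLS-hard and Descent-NMF is PLS-complete, even for strictly positive $A$.
\end{theorem}
\begin{IEEEproof}
Apply Theorem~\ref{nmf} to an instance of (H1). A stationary pair with a product of rank two meets the hypothesis of (a) for some $\delta>0$, so it has $\sigma_2(BC)\ge\frac1{40}$. When $\|c_k\|=1$, it also has $\|b_k\|\le\|A\|_F$. Hence there is an $\eps$ of polynomial bit length such that every nonnegative pair within $\eps$ of any such pair is $\eps(\frac1{50})$-stationary and has $\sigma_2\ge\frac1{50}$. By (a), it solves the instance. This proves CLS-hardness.

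For PLS-hardness, apply Theorem~\ref{nmf} to the spline of Theorem~\ref{box}, with $\eps_0=\frac14$ and $x^0=0$, and ask for tolerance $\eps(\delta_0)$.

We prove membership in PLS for any fixed $K$. Let $\Sigma\ge1$ be a rational bound, within a factor two of
\[
1+\sqrt{MN}\,\big(\|A\|_F+\sqrt{2J(B^0,C^0)}\big),
\]
on the sum of the entries of $BC$ when $J(B,C)\le J(B^0,C^0)$. Put $t=\eps/\Sigma^2$. If a condition in (\ref{stat}) fails, then accordingly add $t\|b_k\|_1$ to an entry of $b_k$, add $t\|c_k\|_1$ to an entry of $c_k$, or multiply $b_k$ by $1\pm t$. The product changes by $tD$, where $\langle R,D\rangle<-\eps$ and $\|D\|_F\le\|b_k\|_1\|c_k\|_1\le\Sigma$. So $J$ falls by at least $\eps^2/(2\Sigma^2)$.

Next set both vectors of each vanishing component to zero, and scale the others to $\|c_k\|_1=1$. All entries are now at most $\Sigma$. Round them to a fixed grid of polynomial bit length, losing at most half of the decrease. This is a polynomial-time improvement map on the finite set consisting of the initial pair and the grid pairs that are no worse. It stops exactly at $\eps$-stationary pairs, so the problem is in PLS.
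\end{IEEEproof}

\section{Rank one and higher rank cases}
With one factor the global optimum is accessible. Additional factors can be occupied by large diagonal entries, which leaves two factors for the hard instance.

\begin{theorem}\label{rank}
Descent-NMF is solvable in polynomial time for $K=1$, and is PLS-complete for every fixed $K\ge3$.
\end{theorem}
\begin{IEEEproof}
Let $K=1$. If the initial pair is $\eps$-stationary, return it. Otherwise, by the preceding proof, its value exceeds the optimum by at least $\eps^2/(2\Sigma^2)$. Using an approximate singular value decomposition, compute a rank one pair within half of this amount of the optimum. Taking absolute values does not increase its error. It is no worse than the initial pair and admits no improvement step, so it is $\eps$-stationary.

Let $K\ge3$. Membership was proved above. Take the PLS-hard instance with two factors, and form $A\oplus\Lambda I_{K-2}$ with $\Lambda$ large. Extend $(B^0,C^0)$ so that it fits the new block exactly, and ask for tolerance $1/\Lambda$. Let $(B,C)$ be a solution. Its residual $R$ is $O^*(1)$, with constants independent of $\Lambda$.

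For each new diagonal position $(l,l)$, some component $bc^T$ has $b(l)c(l)\ge\Lambda/(2K)$. Its other entries in row $l$ and column $l$ are $O^*(1)$, because the data vanish there. Since it has rank one, its entries outside this row and column are $O^*(1/\Lambda)$. So distinct positions use distinct components. The bound $|b^TRc|\le1/\Lambda$ then gives $R_{ll}=O^*(1/\Lambda)$.

Let $(\tilde B,\tilde C)$ be the restriction of the two remaining components to the old block. Its objective value for $A$ is at most $J(B^0,C^0)+O^*(1/\Lambda)$. By Theorem~\ref{nmf}(b), $\sigma_2(\tilde B\tilde C)\ge\delta_0$. Take either remaining component $bc^T$, scaled so that $\|\tilde c\|=1$. Then $\delta_0\le\|\tilde b\|=O^*(1)$, and its new coordinates $b(l),c(l)$ are $O^*(1)$.

By (\ref{stat}), the terms $b(i)(Rc)_i$ sum to at most $1/\Lambda$, and the negative ones sum to at least $-1/\Lambda$. So each is at most $2/\Lambda$. The entries of $R$ in row $l$ other than $R_{ll}$ dominate those of $bc^T$. Hence
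\[
b(l)^2+b(l)R_{ll}c(l)\le b(l)(Rc)_l\le2/\Lambda,
\]
and $b(l)=O^*(\Lambda^{-1/2})$. The same argument applies to $c(l)$. It follows that $(\tilde B,\tilde C)$ is $O^*(\Lambda^{-1/2})$-stationary for $A$. For large $\Lambda$ of polynomial bit length, Theorems~\ref{nmf} and~\ref{box} recover a locally maximal cut.
\end{IEEEproof}

\section{Related works}
Vavasis \cite{Vavasis} proved that exact NMF is NP-hard, and Arora et al.~\cite{Arora} gave a polynomial algorithm for it when $K$ is fixed. Vandaele \cite{Vandaele} recently proved that minimizing the Frobenius error is strongly NP-hard for $K=2$. These results concern global optima. They do not bound the complexity of stationarity, since an instance with a hard optimum may have many easy stationary points.

Fearnley et al.~\cite{FGHS1} proved that KKT points of smooth functions given by circuits are CLS-complete. Babichenko and Rubinstein \cite{BR} extended this to polynomials of degree five, and Fearnley et al.~\cite{FGHS2} to quadratics. The last result is the closest to ours and is the source of our CLS-hardness. Hollender and Zampetakis \cite{HZ} proved PLS-completeness for stationary points of general smooth functions on unbounded domains, and Kontogiannis et al.~\cite{KPP} for constrained second-order stationary points. Our PLS-completeness concerns first-order points of the NMF objective itself. It rests on the hardness of local max-cut \cite{SY,ET}.

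Eliminating one factor through the KKT conditions, to reach a trace objective in $A^TA$, appears in the analysis of NMF as a clustering method \cite{Ding,Mirzal}. There the nonnegativity multipliers do not enter the reduced objective. Equation (\ref{key}) keeps them, and they account for all the bumps in $\Phi$. The planar cone description of rank two factorizations is classical \cite{CR}. The averaging over scales in Theorem~\ref{free} is a discrete form of the logarithmic cutoff from analysis.

\section{Conclusion}
Unless every problem in PLS is solvable in polynomial time, no NMF algorithm with $K\ge2$ can reach an $\eps$-stationary point no worse than its initial point in time polynomial in the input size and $\log(1/\eps)$. For $K=2$ the task remains CLS-hard when any stationary point with a product of rank two is accepted. We do not determine the exact class of this second problem. Both results concern high precision, and for Descent-NMF this is necessary, since the improvement map in the proof of Theorem~\ref{main} stops after a number of steps polynomial in $\Sigma$ and $1/\eps$.

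\end{document}
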